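# Subspace Information Criterion near the Interpolation Threshold — Model Selection Needs Only n − p → ∞

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Subspace Information Criterion (GSIC) ranks regularized regressors by comparing them with the least squares estimator. It has been observed to fail when the number $n$ of samples is close to the number $p$ of parameters. We ask how close is too close, and find that the answer depends on $n-p$ and not on $n/p$. Under Gaussian noise, GSIC predicts the generalization error, up to a shift common to all candidates, with relative error $O((n-p)^{-1/2})$. The constant is universal. The bound holds for every convex regularizer, true parameter and test distribution, and for a class of designs that need not be Gaussian or have independent rows. No selection rule has a better worst-case rate. We also analyze the biased version of GSIC for Gaussian designs with $n-p$ fixed. Its best weight decay constant is of order $p^{1/3}$. The constant that is best for the reference estimator itself is of order $p$, and can make the criterion reject a consistent sparse regressor with probability tending to one.

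## 1 Introduction

A regularized learning machine is only as good as the choice of its regularization constant. This choice is hardest when there are barely more samples than parameters, and when the test inputs are distributed differently from the training inputs. Tsuda, Sugiyama and Müller [1], extending [2], proposed GSIC for this task. It measures the distance from each candidate to an unbiased *reference estimator*, in a metric obtained from unlabeled test inputs, and adds a covariance penalty.

In their experiments with 50 parameters, GSIC succeeded with 200 samples and was unstable with 60. They attributed this to the variance of the reference. As a remedy they proposed GSICb, which uses a weight decay reference tuned to minimize its own error.

This raises a question: *must the reference be a good estimator in order to be a good judge of other estimators?* We show that it need not be. For a Gaussian design, the error of least squares diverges as $p/n\to1$. Nevertheless it ranks convex regularizers correctly as soon as $n-p\to\infty$, however slowly. Conversely, the most accurate weight decay reference can rank them wrongly with probability tending to one.

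Under Gaussian noise, GSIC is unbiased by Stein's lemma [3, 4], and its conditional variance is given by the second order Stein formula [5]. Bounding that formula with the smallest singular value of the design requires $n-p\gg\sqrt n$. Other criteria estimate the error under the *training* distribution. These have been analyzed for least squares submodels [6], the lasso [7, 8], convex penalties [9], approximate leave-one-out [10] and primal-dual iterates [11].

The closest general guarantee is that of Bellec [9]. It gives relative error $n^{-1/2}$ for Gaussian rows, provided that $p/n$ stays below one, or the penalty is strongly convex, or an $\ell_1$ sparsity condition holds. Where it applies it is faster than our bound, and it can allow $p>n$. To our knowledge, no earlier guarantee covers arbitrary convex regularizers and arbitrary test distributions up to the threshold, even for Gaussian designs.

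For linear estimators, the regularization of the reference has been tuned by estimating the squared error of the criterion [12]. Wang [13] showed that a kernel ridge reference fitted on separate data should be undersmoothed. Our result on GSICb agrees with that principle, and finds the exact order for nonlinear candidates fitted on the same data.

Sec. 2 fixes the setting, and Sec. 3 gives the main bound and its optimality. Sec. 4 treats GSICb, Sec. 5 treats sparse regression, and Sec. 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

We observe $y=K\theta^*+\epsilon$, where $K$ is a random $n\times p$ design matrix and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $K$. Put
$$k=n-p\ge1,\qquad G=K^TK,\qquad b=K^T\epsilon .$$
A *regularizer* is a nonrandom closed proper convex function $R:\mathbb R^p\to\mathbb R\cup\{\infty\}$, into which the regularization constant is absorbed. It defines
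$$\hat\theta=\operatorname*{argmin}_\theta\ \tfrac12|y-K\theta|^2+R(\theta),\qquad h=\hat\theta-\theta^*,$$
where $|\cdot|$ is the Euclidean norm. Let $P\succeq0$, $P\neq0$, be the second moment matrix of the test features, and write $\|\theta\|^2=\theta^TP\theta$. The generalization error is $L=\|h\|^2$.

For fixed $G$, the estimator is a Lipschitz function of $K^Ty$. Its Jacobian $W$ exists almost everywhere and satisfies $0\preceq W\preceq G^{-1}$. For smooth $R$ we have $W=(G+\nabla^2R(\hat\theta))^{-1}$, which is the matrix $W^0$ of [1]. For the $\ell_1$ norm, $W$ is the inverse of the active block of $G$, padded with zeros [14]. This is the limit of the approximation in [1] as its slope tends to infinity.

With $\hat\theta^u=G^{-1}K^Ty$ and $\hat\sigma^2=|y-K\hat\theta^u|^2/k$, the criterion is
$$\mathrm{GSIC}=\|\hat\theta-\hat\theta^u\|^2+2\hat\sigma^2\operatorname{tr}(PW)-\hat\sigma^2\operatorname{tr}(PG^{-1}).$$
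Expanding the square gives
$$\mathrm{GSIC}=L+\Delta+\Xi,\qquad \Delta=-2h^TPG^{-1}b+2\hat\sigma^2\operatorname{tr}(PW).\tag{1}$$
The term $\Xi=\|\hat\theta^u-\theta^*\|^2-\hat\sigma^2\operatorname{tr}(PG^{-1})$ can be very large, but it is the same for all candidates. Only $\Delta$ affects model selection.

We call a function $w$ of a positive definite matrix *increasing* if $G\preceq G'$ implies $w(G)\le w(G')$.

**Definition 1 (Diffuse design)** *Let $\Sigma\succ0$. The design is $\Sigma$-diffuse if the law of $G$ has a finite increasing density $\omega$ with respect to the Wishart law $\mathcal W_p(n,\Sigma)$.*

Appendix A verifies this property for the following designs:

- Independent $\mathcal N(0,\Sigma)$ rows.
- The sum of such a Gaussian matrix and an *arbitrary* matrix independent of it, as in smoothed analysis [15].
- Independent rows with densities $e^{-V_i}$, where $V_i\in C^2$ and $\nabla^2V_i\preceq\Sigma^{-1}$. This includes logistic and Student entries.

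The criterion does not use $\Sigma$. By the *standard model* we mean that $\sigma=1$ and the entries of $K$ are independent $\mathcal N(0,1)$ variables.

## 3 Accuracy of Generalization Error Prediction

### 3.1 Basic Idea

By (1), the error $G^{-1}b$ of the reference matters only in the direction $Ph$. In the standard model its variance in a fixed unit direction is about $1/k$. In the worst direction it is of order $n/k^2$ near the threshold [16].

The difficulty is that $h$ depends on $G$ and might point in a bad direction. For general estimators this does happen. If $\theta^*=0$, $P=I$ and $\hat\theta$ is a unit eigenvector for the smallest eigenvalue of $G$, then $L=1$, while $|\Delta|$ diverges for $k\ll\sqrt n$.

A convex regularizer cannot behave in this way. We see this by conditioning on the estimator instead of on the design.

**Lemma 1** *Let the design be $\Sigma$-diffuse and let $R$ be finite and smooth. Put $g=\nabla R(\hat\theta)$, $H=\nabla^2R(\hat\theta)$ and $\Omega=\Sigma^{-1}+hh^T/\sigma^2$. Given $\hat\theta$, the density of $G$ with respect to $\mathcal W_p(n-1,\Omega^{-1})$ is proportional to*
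$$\omega(G)\,\det(G+H)\,\exp\!\big(-g^TG^{-1}g/2\sigma^2\big).\tag{2}$$

All three factors in (2) are increasing. Thus revealing $\hat\theta$ costs one degree of freedom and a rank-one change of $\Sigma^{-1}$. The remaining factors give more weight to larger Gram matrices.

The change of variables behind the lemma is familiar from estimator augmentation [17] and Kac–Rice calculations [18]. What we add is the monotonicity. It turns the Stein–Haff identity [19] into an inequality that is uniform over $R$ and $\omega$.

### 3.2 GSIC for Convex Regularizers

Let $\kappa$ be the largest eigenvalue of $\Sigma^{-1}P$. If $P=\Sigma$, then $L+\sigma^2\kappa$ is the mean squared error in predicting a new output.

**Theorem 1** *For each even $q\ge2$ there are constants $k_q$ and $C_q$, depending only on $q$, with the following property. If the design is $\Sigma$-diffuse and $n-p\ge k_q$, then for all $R$, $P$, $\theta^*$ and $\sigma>0$,*
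$$\left(E\left|\frac{\Delta}{L+\sigma^2\kappa}\right|^q\right)^{1/q}\le\frac{C_q}{\sqrt{n-p}} .$$
*One can take $k_2=6$.*

No sparsity, strong convexity, or bound on $\theta^*$ is assumed. The proof is in Appendix B.

**Corollary 1** *Under the same conditions, let $\hat\jmath$ minimize GSIC over $J$ regularizers with errors $L_1,\dots,L_J$. Let $0<\zeta<1$, and suppose that $e=C_q(J/\zeta)^{1/q}(n-p)^{-1/2}<1$. Then, with probability at least $1-\zeta$,*
$$L_{\hat\jmath}+\sigma^2\kappa\le\frac{1+e}{1-e}\,\min_j\,(L_j+\sigma^2\kappa).$$

Indeed, Markov's inequality and a union bound give $|\Delta_j|\le e(L_j+\sigma^2\kappa)$ for all $j$ with this probability, and (1) yields the claim. The factor can be made to tend to one whenever $n-p\to\infty$ and $J$ grows at most polynomially in $n-p$.

### 3.3 Optimality of the Rate

**Theorem 2** *In the standard model with any $n>p$, there are a matrix $P$ with $\kappa=1$ and two regularizers such that the following holds. For every selection rule $\hat\jmath(K,y)$ there is a $\theta^*$ with $\min_jL_j\le1$ and*
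$$\Pr\Big(L_{\hat\jmath}-\min_jL_j\ge(n-p+1)^{-1/2}\Big)\ge\tfrac13 .$$

So no other criterion improves the dependence of Corollary 1 on $n$ and $p$, even if $\sigma$ and the law of the design are known. The proof is in Appendix F.

## 4 Biased GSIC

The proof of Theorem 2 uses very large parameters. When $\theta^*$ and $\hat\theta$ are bounded, a biased reference can help. For $\alpha\ge0$ put
$$B=(G+\alpha I)^{-1},\qquad S=GB,\qquad\hat\theta^\alpha=BK^Ty,\qquad d=k+\alpha\operatorname{tr}B .$$
The number $d$ is the residual degrees of freedom of the reference. To isolate the effect of $\alpha$, we take $\sigma=1$ as known. Omitting a term common to all candidates, the derivation in [1] applied to this reference gives
$$\mathrm{GSICb}=\|\hat\theta-\hat\theta^\alpha\|^2+2\operatorname{tr}(PWS)=L+\Delta_\alpha+\|\hat\theta^\alpha-\theta^*\|^2,$$
where
$$\Delta_\alpha=-2T+2\alpha h^TPB\theta^*,\qquad T=h^TPBb-\operatorname{tr}(PWS).\tag{3}$$

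**Theorem 3** *In the standard model, let $P\preceq I$, $n-p\ge6$ and $0<\alpha\le p$. There is an absolute constant $C$ such that, for every regularizer,*
$$E\,\frac{|\Delta_\alpha|}{(1+|h|^2)^{3/2}}\le C\Big((\alpha p)^{-1/4}+|\theta^*|\,(\alpha/p)^{1/2}\Big).$$

The first term arises because $d$, which is typically at least of order $\sqrt{\alpha p}$, takes over the role of $n-p$. The second is the bias. For bounded $\theta^*$, the choice $\alpha=p^{1/3}$ gives the rate $p^{-1/3}$ even if $n-p$ stays fixed. The proof is in Appendix G.

## 5 Application to Sparse Regression

The rates above are attained in an ordinary sparse problem. Take the standard model with $P=I$, $|\theta^*|=1$ and $p\to\infty$. We compare two candidates.

The first is any regularized estimator with $L\to0$ in probability. An example is the lasso with $R(\theta)=4\sqrt{n\log p}\sum_i|\theta_i|$, when $\theta^*$ has $o(n/\log p)$ nonzero entries [20, 21]. The second is the empty model $\hat\theta=0$, whose error is one. We mark its quantities by a superscript $0$.

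**Theorem 4** *In this setting the following statements hold.*

*(a) If $k\ge1$ is fixed and $t_{k+1}$ is a Student variable with $k+1$ degrees of freedom, then*
$$\liminf\ \Pr(\mathrm{GSIC}^0<\mathrm{GSIC})\ge\Pr\big(t_{k+1}>\tfrac12\sqrt{k+1}\big)>0 .$$

*(b) If $k\to\infty$, then $\sqrt k\,(\Delta-\Delta^0)$ converges in law to $\mathcal N(0,4)$.*

*(c) Let $k\ge6$ be fixed, $1\le\alpha\le p$, and $r=(\alpha p)^{-1/4}+(\alpha/p)^{1/2}$. Then $\Delta_\alpha-\Delta^0_\alpha=O_P(r)$, and for an absolute constant $c>0$,*
$$\liminf\ \Pr(|\Delta_\alpha-\Delta_\alpha^0|\ge cr)\ge c .$$

*(d) If $k\ge6$ is fixed and $\alpha=p$, then $\mathrm{GSICb}-\mathrm{GSICb}^0\to\sqrt5-2>0$ in probability.*

By (a) and (b), GSIC makes the right choice with probability tending to one if and only if $n-p\to\infty$. By (c), the order $p^{1/3}$ is the best one for $\alpha$ in this range.

To interpret (d), let $x_j$ be the eigenvalues of $G$. Rotation invariance gives
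$$E|\hat\theta^\alpha-\theta^*|^2=E\sum_j\frac{\alpha^2/p+x_j}{(x_j+\alpha)^2},$$
and every summand is smallest at $\alpha=p$. This is therefore the value targeted by the tuning rule of [1]. With it, GSICb selects the empty model with probability tending to one. The proof of the theorem is in Appendix H.

## 6 Concluding Remarks

The random error that a reference estimator brings to model selection is governed by its residual degrees of freedom, and can be small when its own error is huge. For least squares this gives a universal and optimal rate $(n-p)^{-1/2}$. For weight decay it calls for much less regularization than estimation would.

Our results assume Gaussian noise, $n>p$, and regularizers chosen independently of the training sample. The design must also be diffuse. This excludes noiseless basis expansions of low-dimensional inputs, such as those in the experiments of [1]. Extending Lemma 1 to such designs, and to $p\ge n$, remains open.

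## A Diffuse Designs and Proof of Lemma 1

In each example of Sec. 2, the density $\ell(K)$ of $K$ with respect to the law with independent $\mathcal N(0,\Sigma)$ rows is finite and convex. In the second example it is a mixture of exponentials of affine functions. In the third its logarithm is convex.

Average $\ell(OK)$ over a Haar distributed orthogonal $n\times n$ matrix $O$. The result is $\omega(K^TK)$, and it is convex in $K$. Given $G$, we can choose $K$ with $K^TK=G$ and last row zero, because $n>p$. Replacing that row by $sx^T$ shows that $s\mapsto\omega(G+s^2xx^T)$ is even and convex. Hence $\omega(G+xx^T)\ge\omega(G)$ for all $x$, so $\omega$ is increasing.

To prove Lemma 1, note that $b$ given $G$ is $\mathcal N(0,\sigma^2G)$. The density of $(G,b)$ is therefore proportional to
$$\omega(G)(\det G)^{(k-2)/2}\exp\!\big(-\tfrac12\operatorname{tr}(\Sigma^{-1}G)-b^TG^{-1}b/2\sigma^2\big).$$
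The optimality condition is $b=Gh+g$, where $g=\nabla R(\theta^*+h)$. For fixed $G$ this defines a diffeomorphism $h\mapsto b$ with Jacobian $G+H$. Substituting
$$b^TG^{-1}b=h^TGh+2h^Tg+g^TG^{-1}g$$
and dropping the factors that depend only on $h$ gives (2). ■

## B Proof of Theorem 1

By scaling we take $\sigma=1$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. To prepare for Theorem 3, we treat two cases together:

- **Case I:** $\alpha=0$ and $\bar P=P$. Then $S=I$ and $d=k$.
- **Case II:** $\alpha>0$, $\Sigma=I$, $P\preceq\bar P=I$, and we set $\kappa=1$.

Define
$$N=h^T\bar Ph+\kappa,\qquad a=Ph/N,\qquad\bar a=\bar Ph/N,\qquad\rho^2=E[h^T\bar Ph/N]\le1 .$$
The Jacobian of $a$ with respect to $h$ is $A=P/N-2a\bar a^T$. The quantities $a$, $\bar a$ and $A$ are bounded functions of $h$.

**Two reductions.** First, we may assume $G\succeq\eta I$ for some $\eta>0$. Conditioning on this event multiplies $\omega$ by an increasing function, so the design remains diffuse. Our bounds do not involve $\eta$, and they survive the limit $\eta\to0$ by Fatou's lemma and bounded convergence.

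Second, we may assume that $R$ is finite and smooth. Let $R_j$ be the Moreau envelope of $R$ with parameter $1/j$, mollified with uniform error at most $1/j$. Then $h_j\to h$ for each $(G,b)$. The maps $b\mapsto h_j$ are $\eta^{-1}$-Lipschitz, so $W_j\to W$ weak-$*$ in $L^\infty$. Also $a_j\to a$ and $1/N_j\to1/N$ boundedly, and $\rho_j\to\rho$. Hence $T_j/N_j$ and $\Delta_j/N_j$ converge weakly in every $L^q$, $1\le q<\infty$, and bounds on their norms pass to the limit.

Both reductions are in force in the following lemmas. Put
$$Q=a^TBSa,\qquad X=a^TBg,\qquad Y=\operatorname{tr}(BSAWA^T),\qquad\tau=\operatorname{tr}(SAW).$$
Given $K$, the vector field $u(\epsilon)=KBa$ satisfies $|u|^2=Q$ and $\nabla u=KBAWK^T$. Its Gaussian divergence is
$$\delta:=\epsilon^Tu-\operatorname{div}u=a^TBb-\tau=T/N+2\bar a^TWSa .\tag{4}$$
The variables $Q$, $Y$ and $\tau$ are bounded, and $\delta$ has moments of all orders.

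For a field $F(G)$ of symmetric matrices, $\operatorname{div}F$ denotes the trace of its derivative on the space of symmetric matrices. In taking this derivative, $h$ is held fixed, and so are $g$, $H$, $a$ and $A$.

**Lemma 2** *Given $h$, let $F(G)\succeq0$ be smooth, with $F$ and its derivative bounded on $\{G\succeq\eta I\}$. Let $\varphi(G)\ge0$ be bounded and increasing. Then*
$$E\big[\varphi\,\{(k-2)\operatorname{tr}(G^{-1}F)+g^TG^{-1}FG^{-1}g+2\operatorname{div}F\}\,\big|\,h\big]\le E[\varphi\operatorname{tr}(\Omega F)\mid h].$$

**Lemma 3** *In Case I, for every $k\ge1$, the variable $Q$ is stochastically at most $1/\chi^2_k$, and*
$$\Pr\big(|X|>x\sqrt{L/N}\big)\le x^{-k/2}\qquad(x\ge1).$$

**Lemma 4** *In both cases, if $k\ge6$, then*
$$E[d\,\delta^2]\le72\rho,\qquad E\frac{\operatorname{tr}(\bar PW)}N\le3\rho,\qquad E\frac{|T|}N\le10\Big(\rho\,E\frac1{d-2}\Big)^{1/2}.$$

These lemmas are proved in Appendices C, D and E. We record here two computations that are needed both there and below.

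**An algebraic bound.** In Case I we have $P^{1/2}\Omega P^{1/2}\preceq NI$. In Case II we have $\Omega\preceq NI$. In both cases it follows that $PS\Omega SP\preceq NP$. Moreover,
$$A=N^{-1}P(I-2h\bar a^T),\qquad(I-2\bar ah^T)\bar P(I-2h\bar a^T)=\bar P-4\kappa\,\bar a\bar a^T .$$
Together with $P\preceq\bar P$, these give
$$a^TS\Omega Sa\le L/N,\qquad A^TS\Omega SA\preceq\bar P/N .\tag{5}$$

**A divergence.** On symmetric matrices $D$, the map $D\mapsto\frac12(UDV^T+VDU^T)$ has trace $\frac12(\operatorname{tr}U\operatorname{tr}V+\operatorname{tr}UV)$. The derivatives of $S$ and $W$ in the direction $D$ are $\alpha BDB$ and $-WDW$. Thus, for a constant matrix $M\succeq0$,
$$\operatorname{div}(SMS)=\alpha\operatorname{tr}B\operatorname{tr}(BSM)+\alpha\operatorname{tr}(B^2SM)\ge\alpha\operatorname{tr}B\operatorname{tr}(BSM).\tag{6}$$
Now let $F_0=SAWA^TS$, so that $\operatorname{tr}(G^{-1}F_0)=Y$. Differentiating $W$ adds the term $-\frac12(\tau^2+\operatorname{tr}[(SAW)^2])$ to (6). We have
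$$\operatorname{tr}[(SAW)^2]\le\|W^{1/2}SAW^{1/2}\|_{\mathrm F}^2=\operatorname{tr}(WF_0)\le Y.\tag{7}$$
Consequently, using also (5),
$$2\operatorname{div}F_0\ge(2\alpha\operatorname{tr}B-1)Y-\tau^2,\qquad\operatorname{tr}(\Omega F_0)\le\operatorname{tr}(\bar PW)/N.\tag{8}$$

**Proof of the theorem.** We are in Case I. Since $a^TG^{-1}b=L/N+X$, Lemma 3 gives, for $k>2q$,
$$\|Q\|_q\le\frac1{k-2q},\qquad\|a^TG^{-1}b\|_q\le1+\Big(\frac k{k-2q}\Big)^{1/q}.\tag{9}$$
We claim that $\|\delta\|_q\le C_q/\sqrt k$. For $q=2$ this follows from Lemma 4.

Let $q=2m\ge4$ and $k\ge4q$. The derivative of $Y$ in the direction $F_0$ is
$$-\operatorname{tr}[(G^{-1}F_0)^2]-\operatorname{tr}(G^{-1}AWF_0WA^T)\ge-2Y^2,$$
because $WF_0W\preceq\operatorname{tr}(WF_0)\,W\preceq YW$. Apply Lemma 2 with $\varphi=1$ and $F=Y^{m-1}F_0$. By (8) and the bound $\operatorname{tr}(PW)/N=\tau+2a^TWa\le|\tau|+2Q$, we get
$$(k-4m+1)\,EY^m\le E\big[Y^{m-1}(\tau^2+|\tau|+2Q)\big].$$
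By (4) and (9), $\|\tau\|_q\le3+\|\delta\|_q$. Hölder's inequality now yields
$$\|Y\|_m\le\frac2k\,(\|\delta\|_q+4)^2 .$$

Meyer's inequality [22, Sec. 1.5] states that the Gaussian divergence of a smooth field $u$ satisfies
$$\|\delta\|_q\le c_q\big(\big\||u|\big\|_q+\big\|\,\|\nabla u\|_{\mathrm F}\big\|_q\big),$$
where $c_q$ does not depend on the dimension. Here $\|\nabla u\|_{\mathrm F}^2=\operatorname{tr}(G^{-1}AWGWA^T)\le Y$. Applying the inequality given $K$ and integrating, we obtain
$$\|\delta\|_q\le c_q\big(\|Q\|_m^{1/2}+\|Y\|_m^{1/2}\big)\le c_q\sqrt{2/k}\,(\|\delta\|_q+5).$$
If also $k\ge8c_q^2$, this gives $\|\delta\|_q\le10c_q\sqrt{2/k}$, which proves the claim.

By (4), $|T/N-\delta|\le2Q$. Hence $\|T/N\|_q\le C_q/\sqrt k$, after enlarging $C_q$. By (9), the variable $\operatorname{tr}(PW)/N=a^TG^{-1}b-T/N$ then has $L^q$ norm bounded in terms of $q$ alone. Finally,
$$\Delta=-2T+2(\hat\sigma^2-1)\operatorname{tr}(PW),$$
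where $\hat\sigma^2\sim\chi_k^2/k$ is independent of $(G,b)$ and $\|\hat\sigma^2-1\|_q\le C_q/\sqrt k$. This proves the theorem. ■

The last display and Lemma 4 also give, for $k\ge6$ and every regularizer,
$$E\,[\,|\Delta|/N\,]\le C\sqrt{\rho/k}.\tag{10}$$

## C Proof of Lemma 2

By Lemma 1, $\varphi$ times the conditional density of $G$ has the form $we^\psi$. Here $w$ is increasing and vanishes outside $\{G\succeq\eta I\}$, and
$$2\psi=(k-2)\log\det G-g^TG^{-1}g-\operatorname{tr}(\Omega G).$$
Being finite and increasing, $w$ is locally bounded. Its mollifications are increasing, so their gradients are positive semidefinite. Integrating by parts and removing the mollification gives
$$\int w\operatorname{div}(\chi e^\psi F)\le0$$
for every smooth $\chi\ge0$ with compact support in the positive definite cone.

Choose $\chi$ equal to $\chi_1(\operatorname{tr}G/s)$ near $\{G\succeq\eta I\}$, where $\chi_1$ is a fixed cutoff equal to one near zero. As $s\to\infty$, the term containing $\nabla\chi$ is $O(1/s)$. The other terms converge by boundedness. Therefore
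$$E[\varphi\{\operatorname{div}F+\operatorname{tr}(F\nabla\psi)\}\mid h]\le0 .$$
It remains to insert $2\nabla\psi=(k-2)G^{-1}+G^{-1}gg^TG^{-1}-\Omega$. ■

## D Proof of Lemma 3

Condition on $h$. We may assume $a\neq0$. Put $s^2=a^T\Omega a$, so that $s^2\le L/N\le1$ by (5).

Condition further on the line through $G$ in the direction $aa^T$. Its positive definite part is $\{G_0+\xi aa^T:\xi>0\}$, where $G_0$ has a null vector $z$ with $a^Tz=1$. Along this line $G^{-1}a=z/\xi$, the determinant of $G$ is proportional to $\xi$, and $G^{-1}-zz^T/\xi$ is constant. With $\gamma=g^Tz$ we have $Q=1/\xi$ and $X=\gamma/\xi$.

By Lemma 1, the density of $\xi$ is a nondecreasing function times
$$\xi^{k/2-1}\exp\!\big(-\gamma^2/2\xi-s^2\xi/2\big).$$
Its ratio to the density of $\chi_k^2/s^2$ is nondecreasing. Hence $\xi$ stochastically dominates $\chi^2_k/s^2$, which proves the first claim.

If $\gamma=0$, then $X=0$. Otherwise the exponential factor is nondecreasing on $(0,|\gamma|/s]$. Comparison with the density proportional to $\xi^{k/2-1}$ on this interval gives $\Pr(\xi<|\gamma|/(sx))\le x^{-k/2}$, which proves the second claim. ■

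## E Proof of Lemma 4

Let $v$ be a vector depending only on $h$. Apply Lemma 2 to $F=Svv^TS$, using (6) and $k+2\alpha\operatorname{tr}B\ge d$. The choices $\varphi=1$ and $\varphi=1/(d-2)$, which is increasing, give
$$E[(d-2)\,v^TBSv+(v^TBg)^2\mid h]\le E[v^TS\Omega Sv\mid h],\tag{11}$$
$$E[v^TBSv\mid h]\le E\Big[\frac{v^TS\Omega Sv}{d-2}\,\Big|\,h\Big].\tag{12}$$

First use (11) with $\alpha=0$ and $v=\bar a$. Since $\bar a^T\Omega\bar a\le h^T\bar Ph/N$, we get
$$(k-2)E[\bar a^TG^{-1}\bar a]+E(\bar a^TG^{-1}g)^2\le\rho^2.\tag{13}$$
Stein's lemma for the field $KG^{-1}\bar a$ then gives the second claim:
$$E\frac{\operatorname{tr}(\bar PW)}N=E\big[\bar a^Th+\bar a^TG^{-1}g+2\bar a^TW\bar a\big]\le\rho^2+\rho+\frac{2\rho^2}{k-2}\le3\rho .$$

Next, (11) with $v=a$ and (5) give $E[(d-2)Q+X^2]\le\rho^2$. We have $a^TBb=a^TSh+X$ and $|a^TSh|\le h^T\bar Ph/N$. Hence $\|a^TBb\|_2\le2\rho$, and by (4),
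$$E\tau^2\le8\rho^2+2E\delta^2 .$$
Lemma 2 with $F=F_0$, together with (8), gives
$$E[(d-3)Y]\le3\rho+E\tau^2 .$$

The second order Stein formula [5] states that $E\delta^2=E[|u|^2+\operatorname{tr}((\nabla u)^2)]$ for a Lipschitz field $u$ of a standard Gaussian vector. With (7), it yields $E[\delta^2\mid K]\le E[Q+Y\mid K]$. Since $d$ depends only on $K$,
$$E[(d-3)\delta^2]\le\rho^2+3\rho+8\rho^2+2E\delta^2 .$$
Thus $E[(d-5)\delta^2]\le12\rho$. As $d\ge6$, we have $d-5\ge d/6$, and the first claim follows.

Finally, $W\preceq G^{-1}$ implies $|\bar a^TWSa|\le(\bar a^TG^{-1}\bar a)^{1/2}Q^{1/2}$. By (12) and (5), $EQ\le E[1/(d-2)]$. Now (4), (13) and the Cauchy–Schwarz inequality give
$$E\frac{|T|}N\le\big(\sqrt{72\rho}+\rho\big)\Big(E\frac1{d-2}\Big)^{1/2},$$
which implies the third claim. ■

## F Proof of Theorem 2

Let $P=e_1e_1^T$, and let the two regularizers be the convex indicators of the points $e_1$ and $-e_1$. Take $\theta_1^*=\pm\mu$ with $\mu=1/(4\sqrt{k+1})$. The better candidate has error $(1-\mu)^2\le1$. The other has an error larger by $4\mu=(k+1)^{-1/2}$.

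Draw the remaining coordinates of $\theta^*$ independently from $\mathcal N(0,s^2)$, and write $K=[x,K']$. Given $K$, the two laws of $y$ are $\mathcal N(\pm\mu x,\,I+s^2K'K'^T)$. The Kullback–Leibler divergence between the two laws of $(K,y)$ is
$$2\mu^2E\operatorname{tr}(I+s^2K'K'^T)^{-1}\longrightarrow2\mu^2(k+1)=\tfrac18\qquad(s\to\infty).$$
By Pinsker's inequality, their total variation distance is below $1/3$ for large $s$. Every rule then chooses the wrong sign with average probability above $1/3$. It therefore does so with probability at least $1/3$ for some $\theta^*$. ■

## G Proof of Theorem 3

We first show that, in the standard model with $0<\alpha\le p$,
$$E\frac1{d+1}\le\frac2{\sqrt{\alpha p}},\qquad E(d-k)^2\le\alpha p.\tag{14}$$
Write $K=[x,K']$, $Z'=\alpha(K'K'^T+\alpha I)^{-1}$ and $d'=\operatorname{tr}Z'$. Since $d=\alpha\operatorname{tr}(KK^T+\alpha I)^{-1}$, we have $d\le d'\le d+1$. Also $1/B_{11}=\alpha+x^TZ'x$. Symmetry of the columns and Jensen's inequality in $x$ give
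$$1\ge E\frac{\alpha\operatorname{tr}B}d=\alpha p\,E\frac{B_{11}}d\ge\alpha p\,E\frac1{d'(\alpha+d')}\ge\alpha p\,E\frac1{(d+1)(\alpha+d+1)} .$$
The function $z\mapsto z^2/(1+\alpha z)$ is convex on $z\ge0$. So $\mu=E[1/(d+1)]$ satisfies $\alpha p\mu^2\le1+\alpha\mu$. Hence $\mu\le1/p+(\alpha p)^{-1/2}$, which gives the first bound.

For the second bound, Gaussian integration by parts in $K$ gives
$$p\ge E\operatorname{tr}(K^TKB)=E[d\operatorname{tr}B-\operatorname{tr}(BS)]\ge E[(d-1)\operatorname{tr}B]\ge\alpha E(\operatorname{tr}B)^2 .$$
This proves (14).

Now let $k\ge6$ and $N=1+|h|^2$. By (14), $E[1/(d-2)]\le4(\alpha p)^{-1/2}$. After removing the two reductions, Lemma 4 yields
$$E\,[\,|T|/N\,]\le20\sqrt\rho\,(\alpha p)^{-1/4}.\tag{15}$$

For the bias, let a subscript $\beta$ indicate that $\alpha$ is replaced by $\beta$. Then $\alpha B=\int_0^\alpha B_\beta S_\beta\,d\beta$. Apply (12) to $v=Ph$ and to $v=\theta^*$. Since $\Omega\preceq NI$, the Cauchy–Schwarz inequality gives
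$$E\big[\,|h^TPB_\beta S_\beta\theta^*|\ \big|\ h\big]\le|h|\,|\theta^*|\,N\,E\Big[\frac1{d_\beta-2}\,\Big|\,h\Big].$$
Integrate over $\beta$ and remove the reductions by Fatou's lemma. With the convention $0/0=0$, we obtain
$$E\,\frac{\alpha|h^TPB\theta^*|}{|h|\,N}\le|\theta^*|\int_0^\alpha\frac{4\,d\beta}{\sqrt{\beta p}}=8|\theta^*|\sqrt{\alpha/p}.\tag{16}$$
The theorem follows from (3), (15) and (16). ■

## H Proof of Theorem 4

Since $L\to0$ in probability, we have $\rho\to0$ and $N\to1$ in probability.

**(a) and (b).** For the empty model, $\Delta^0=2\theta^{*T}G^{-1}b$. Because $1/(\theta^{*T}G^{-1}\theta^*)\sim\chi^2_{k+1}$, this variable has exactly the law of $2t_{k+1}/\sqrt{k+1}$. If $k\to\infty$, then (10) gives $\sqrt k\,\Delta\to0$ in probability, which proves (b).

For (a), Lemma 3 gives
$$\Pr\big(|h^TG^{-1}b-L|>x\sqrt{LN}\big)\le x^{-k/2}.$$
This extends to nonsmooth $R$ by Fatou's lemma. So $h^TG^{-1}b\to0$ in probability. The penalty in (1) is nonnegative, and hence
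$$\mathrm{GSIC}-\mathrm{GSIC}^0=L-1+\Delta-\Delta^0\ge-1-\Delta^0+o_P(1).$$
This proves (a).

**(c).** By (15) and (16), $\Delta_\alpha=o_P(r)$. By Theorem 3, $\Delta^0_\alpha=O_P(r)$. It remains to bound $|\Delta_\alpha^0|$ from below. Given $K$,
$$\Delta^0_\alpha\sim\mathcal N\big(-2\alpha\,\theta^{*T}B\theta^*,\ 4\,\theta^{*T}BS\theta^*\big).\tag{17}$$
With probability at least $0.15$, the absolute value of a Gaussian variable is at least its absolute mean plus its standard deviation.

Given the eigenvalues of $G$, its eigenvectors are Haar distributed. So for $M=B$ or $M=BS$, the form $\theta^{*T}M\theta^*$ has conditional mean $\operatorname{tr}M/p$ and second moment at most $3(\operatorname{tr}M/p)^2$. By the Paley–Zygmund inequality, it is at least $\operatorname{tr}M/(2p)$ with probability at least $1/12$. We now distinguish two ranges, with $p$ large.

Suppose $\alpha\ge p^{1/3}$, so that $r\le2\sqrt{\alpha/p}$. By (14) and Markov's inequality, $d+1\ge\sqrt{\alpha p}/8$ with probability at least $3/4$. On this event
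$$\alpha\operatorname{tr}B/p=(d-k)/p\ge\tfrac1{16}\sqrt{\alpha/p}.$$
The mean in (17) is thus at least a constant multiple of $r$ in absolute value, with probability bounded below.

Suppose $\alpha<p^{1/3}$, so that $r\le2(\alpha p)^{-1/4}$. Put $\beta=1024\alpha\le p$. By (14), with probability at least $1/2$ we have both $d_\beta+1\ge4\sqrt{\alpha p}$ and $d-k\le2\sqrt{\alpha p}$. On this event
$$\sqrt{\alpha p}\le d_\beta-d=\int_\alpha^\beta\operatorname{tr}(B_sS_s)\,ds\le1024\,\alpha\operatorname{tr}(BS).$$
So $\operatorname{tr}(BS)/p\ge(\alpha p)^{-1/2}/1024$. The standard deviation in (17) is thus at least a constant multiple of $r$, with probability bounded below. This proves (c).

**(d).** For $\alpha=p$, the variance in (17) is at most $1/p$. By rotation invariance and the Marchenko–Pastur law, in probability,
$$p\,\theta^{*T}B\theta^*\longrightarrow\int_0^4\frac1{1+x}\,\frac1{2\pi}\sqrt{\frac{4-x}x}\,dx=\frac{\sqrt5-1}2 .$$
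As shown in (c), $\Delta_\alpha\to0$ in probability. Therefore
$$\mathrm{GSICb}-\mathrm{GSICb}^0=L-1+\Delta_\alpha-\Delta_\alpha^0\longrightarrow\sqrt5-2 .\qquad■$$
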